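# An Elementary Proof of the Detectability Theorem for an SVD-Based Change Detection Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the detectability theorem of Sanandaji, Bitar, Poolla and Vincent. The theorem concerns linear systems with white Gaussian measurement noise and bounded state variations. It gives a condition on the size of a step attack under which, with high probability, the largest singular value of a history matrix separates the time of attack from any one given earlier time. The original proof quotes the sharp tail bound for the norm of a Gaussian matrix, which rests on Gaussian comparison and concentration inequalities. Our proof needs only two orthogonal changes of basis and the Chernoff bound for a chi-square variable. It keeps the same thresholds and the same condition on the attack, and gives a slightly smaller bound on the failure probability.

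## I. Introduction

The operator of a power system has to notice sudden changes in meter readings that are noisy and that drift with the state of the grid. Sanandaji et al. [1] proposed collecting the differences between the current reading and the last $w$ readings in a *history matrix*, and watching its largest singular value. Their main result [1, Theorem 3] specifies an attack size above which this statistic reveals the attack. This paper simplifies the proof of that result.

### A. Unobservable Data Attacks

Liu et al. [2] showed that false data lying in the range of the measurement matrix leave the least-squares residual unchanged. A residual test therefore misses them. If such an attack begins abruptly and the state varies little, however, it still shows up when readings from different times are compared. The history matrix makes this comparison.

### B. Related Work

Sanandaji et al. [1] split the noise in the history matrix into a rank-one matrix and an $M\times w$ matrix $G$ with independent $\mathcal N(0,\nu^2)$ entries, and add the norms of the two parts. To reach their threshold they quote the sharp estimate

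$$
\mathbf P\{\sigma_1(G)\ge \nu(\sqrt M+\sqrt w+\tau)\}\le 2e^{-\tau^2/2}. \tag{1}
$$

This is the deep step of their argument. Its standard proof [3, Theorem II.13], [4, Corollary 5.35] uses a Slepian–Gordon comparison theorem to bound the mean, and concentration of Lipschitz functions of Gaussian vectors to bound the deviation. Later work studies other detectors, based for example on matrix decomposition [5] or quickest detection [6]. We know of no other proof of the theorem in [1].

The changes of basis that we use are classical. Trotter [7] and Silverstein [8] reduced Gaussian matrices to tridiagonal and bidiagonal form by orthogonal transformations. Bloemendal and Virág [9, Section 3] did so for a covariance matrix with one spiked eigenvalue, and our block form (9) is the first step of their reduction. Johnstone and Nadler [10, Proposition 1] use the same block structure to expand the largest eigenvalue in independent chi-square variables as the noise tends to zero. What we add is the observation that this single step, followed by a Frobenius norm bound, already gives the threshold of [1] in all dimensions.

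### C. Main Contributions

We prove the two tail bounds and the detectability theorem of [1] for all values of the parameters, under the model of Section II. We neither use nor reprove (1). The proof involves no comparison inequality, concentration theorem or covering argument.

The idea is to keep the noise matrix in one piece. In suitable bases it is block diagonal apart from one short row. One diagonal block is a scalar of size about $\nu\sqrt{wM}$, and the other has *Frobenius* norm at most about $\nu\sqrt{wM}$. The norm of a block diagonal matrix is the maximum of the norms of its blocks, so the crude Frobenius bound is enough. In the additive splitting of [1], the same bound would double the leading term.

As in the proof given in [1], detection compares the time of attack with one given earlier time. We also treat several earlier times at once, and show that a guarantee must then depend on their number.

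### D. Notation

Vectors are written in boldface, and $\mathbf 1\in\mathbb R^w$ is the all-ones vector. For a matrix $B$, we write $\|B\|=\sigma_1(B)$ for the largest singular value and $\|B\|_F$ for the Frobenius norm, so that $\|B\|\le\|B\|_F$. The Euclidean length of a standard Gaussian vector in $\mathbb R^n$ is denoted by $\chi_n$. Empty blocks have norm zero, and $\chi_0=0$.

## II. Setup

We work in the setting of the theorems of [1].

### A. Measurement Model

At times $t=t_i,\dots,t_f$ we observe

$$
\boldsymbol y^t=H\boldsymbol x^t-\theta^t\boldsymbol a+\boldsymbol e^t\in\mathbb R^M. \tag{2}
$$

Here $H\in\mathbb R^{M\times N}$ is fixed and $\boldsymbol x^t\in\mathbb R^N$ is the state. The noise vectors $\boldsymbol e^t\sim\mathcal N(0,\nu^2I_M)$, with $\nu>0$, are independent over time. Independence over time is implicit in [1], where it is needed to apply (1).

### B. Attack Model

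The attack vector $\boldsymbol a\in\mathbb R^M$ is fixed but arbitrary, and it is switched on at time $t_a$. That is, $\theta^t=0$ for $t<t_a$ and $\theta^t=1$ for $t\ge t_a$.

### C. Bounded State Variations

There is a constant $\gamma\ge0$ such that

$$
\|\boldsymbol x^t-\boldsymbol x^{t'}\|_2\le\gamma\qquad\text{for all }t,t'\in\{t_i,\dots,t_f\}. \tag{3}
$$

## III. Analysis of the SVD-Based Heuristic

### A. History Matrix $\Delta^t$

Fix a window size $w\ge1$. All times considered below, including $t_a$, lie between $t_i+w$ and $t_f$, so that a full window is available. The history matrix is

$$
\Delta^t=\begin{bmatrix}\boldsymbol y^t-\boldsymbol y^{t-1}&\cdots&\boldsymbol y^t-\boldsymbol y^{t-w}\end{bmatrix}\in\mathbb R^{M\times w}.
$$

Let $Z^t$ and $X^t$ be the matrices whose $j$th columns are $\boldsymbol e^t-\boldsymbol e^{t-j}$ and $\boldsymbol x^t-\boldsymbol x^{t-j}$, respectively. By (2),

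$$
\Delta^t=Z^t+HX^t-\theta^t\boldsymbol a\mathbf 1^T\qquad(t\le t_a).
$$

We have $\|\boldsymbol a\mathbf 1^T\|=\sqrt w\|\boldsymbol a\|_2$, and (3) gives $\|X^t\|\le\|X^t\|_F\le\gamma\sqrt w$. The triangle inequality therefore yields

$$
\Big|\sigma_1(\Delta^t)-\theta^t\sqrt w\|\boldsymbol a\|_2\Big|\le\|Z^t\|+\gamma\sqrt w\|H\|\qquad(t\le t_a). \tag{4}
$$

### B. Singular Value Analysis

Let $\tau>0$ and $\epsilon>0$. The thresholds of [1] are

$$
\begin{aligned}
\ell&:=\nu\sqrt{wM}(1+\epsilon)+\nu(\sqrt M+\sqrt w+\tau)+\gamma\sqrt w\|H\|,\\
u&:=\sqrt w\|\boldsymbol a\|_2-\ell.
\end{aligned}
$$

We also set

$$
q:=\big((1+\epsilon)e^{-\epsilon}\big)^{M/2}\in(0,1),\qquad p:=e^{-\tau^2/2}+q.
$$

Our theorems are numbered as in [1], where the larger quantity $2e^{-\tau^2/2}+q$ takes the place of $p$. The first one controls false alarms.

**Theorem 1.** *Under the model of Section II, for all $\tau,\epsilon>0$ and each $t<t_a$,*

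$$
\mathbf P\{\sigma_1(\Delta^t)\ge\ell\}\le p.
$$

*Proof.* See Appendix.

The second one controls missed attacks. The extra hypothesis $\|\boldsymbol a\|_2\ge\|\boldsymbol e^{t_a}\|_2$ made in [1] is not needed.

**Theorem 2.** *Under the model of Section II, for all $\tau,\epsilon>0$,*

$$
\mathbf P\{\sigma_1(\Delta^{t_a})\le u\}\le p.
$$

*Proof.* See Appendix.

Together they give the main result.

**Theorem 3.** *Under the model of Section II, let $\tau,\epsilon>0$ and suppose that*

$$
\|\boldsymbol a\|_2>2\Big[\nu\sqrt M\Big(1+\epsilon+\frac1{\sqrt w}+\frac1{\sqrt M}+\frac{\tau}{\sqrt{Mw}}\Big)+\gamma\|H\|\Big]. \tag{5}
$$

*Then $\ell<u$, and for each $t<t_a$ the detection probability satisfies*

$$
\mathbf P\{\sigma_1(\Delta^t)<\ell\ \text{ and }\ \sigma_1(\Delta^{t_a})>u\}\ge1-2\Big[e^{-\tau^2/2}+\big((1+\epsilon)e^{-\epsilon}\big)^{M/2}\Big]. \tag{6}
$$

*If $\sigma_1(\Delta^t)<\ell$ is required at $k$ given times $t<t_a$ simultaneously, the probability is at least $1-(k+1)p$.*

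*Proof.* See Appendix.

**Remark 1.** The event in (6) is the one called "detection" in the proof of [1, Theorem 3]. The rule described just before that theorem asks for $\sigma_1(\Delta^t)<\ell$ at *all* earlier times. For that stronger event, no positive lower bound independent of the horizon can hold.

To see this, take a constant state. For $t<t_a$ we then have $\sigma_1(\Delta^t)\ge\|\boldsymbol e^t-\boldsymbol e^{t-1}\|_2$, and the right side exceeds $\ell$ with some fixed probability $\rho>0$. These noise differences are independent when $t$ advances in steps of two. The probability that $k$ consecutive times raise no false alarm is thus at most $(1-\rho)^{\lfloor k/2\rfloor}$, which tends to zero. $\square$

## IV. Case Study - Parameters of the IEEE 39-Bus Testbed

The experiments in [1] use $M=85$, $\tau=4$, $\epsilon=0.75$ and $\gamma=0$. For these values $q\approx3.06\times10^{-4}$. The bound on the failure probability in (6) is about $1.28\times10^{-3}$, compared with $1.95\times10^{-3}$ from [1, Theorem 3]. For $\nu=0.05$ and $\|\boldsymbol a\|_2=2$, condition (5) holds exactly when $w\ge22$, in agreement with [1].

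## Appendix

The first lemma records two forms of the standard Chernoff bound [11].

**Lemma 1.** *For every integer $n\ge0$ and every $s>0$,*

$$
\mathbf P\{\chi_n^2\ge n(1+2s)\}\le\big((1+s)e^{-s}\big)^n, \tag{7}
$$

$$
\mathbf P\{\chi_n\ge\sqrt n+s\}\le e^{-s^2/2}. \tag{8}
$$

*Proof.* The case $n=0$ is trivial. For $0<\lambda<1$ we have $\mathbf E\,e^{\lambda\chi_n^2/2}=(1-\lambda)^{-n/2}$. For $\delta>0$, Markov's inequality with $\lambda=\delta/(1+\delta)$ gives

$$
\mathbf P\{\chi_n^2\ge n(1+\delta)\}\le(1+\delta)^{n/2}e^{-n\delta/2}.
$$

For (7), take $\delta=2s$ and use $1+2s\le(1+s)^2$. For (8), take $1+\delta=(1+s/\sqrt n)^2$. The right side becomes $(1+s/\sqrt n)^ne^{-s\sqrt n-s^2/2}\le e^{-s^2/2}$. $\blacksquare$

The second lemma bounds the noise term in (4).

**Lemma 2.** *Let $b:=\sqrt{wM}(1+\epsilon)+\sqrt M$. For each $t$,*

$$
\mathbf P\{\|Z^t\|<\nu(b+\sqrt w+\tau)\}\ge1-p.
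$$

*Proof.* By scaling, assume $\nu=1$.

*Two changes of basis.* The rows of $Z^t$ are independent centered Gaussian vectors with covariance $I_w+\mathbf 1\mathbf 1^T$. Let $V$ be a fixed orthogonal matrix with first column $\mathbf 1/\sqrt w$. The rows of $Z^tV$ then have covariance $\operatorname{diag}(w+1,1,\dots,1)$. Hence

$$
Z^tV=\begin{bmatrix}\sqrt{w+1}\,\boldsymbol g&W\end{bmatrix},
$$

where the entries of $\boldsymbol g\in\mathbb R^M$ and $W\in\mathbb R^{M\times(w-1)}$ are independent standard Gaussians.

Let $U$ be a reflection, depending only on $\boldsymbol g$, that maps $\boldsymbol g$ to $(\|\boldsymbol g\|_2,0,\dots,0)^T$. (Take $U=I$ if these vectors coincide.) Conditionally on $\boldsymbol g$, the matrix $UW$ still has independent standard Gaussian entries, so it is independent of $\boldsymbol g$. Write $\boldsymbol r^T$ for its first row and $R$ for its remaining rows. Then

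$$
UZ^tV=\begin{bmatrix}d&\boldsymbol r^T\\ \boldsymbol 0&R\end{bmatrix}, \tag{9}
$$

where

$$
d\sim\sqrt{w+1}\,\chi_M,\qquad\|R\|_F\sim\chi_{(M-1)(w-1)},\qquad\|\boldsymbol r\|_2\sim\chi_{w-1}
$$

are independent. Removing $\boldsymbol r^T$ from (9) leaves a block diagonal matrix, so

$$
\|Z^t\|\le\max\{d,\|R\|_F\}+\|\boldsymbol r\|_2. \tag{10}
$$

*Three scalar tails.* We have

$$
b^2/M=w(1+\epsilon)^2+2\sqrt w(1+\epsilon)+1\ge(w+1)(1+2\epsilon),
$$

so (7) gives $\mathbf P\{d\ge b\}\le q^2$.

Next, $b\ge\sqrt{(M-1)(w-1)}+\sqrt M(1+\epsilon)$ and $e^{-M\epsilon}\le q^2$. For $M\ge2$, (8) therefore gives

$$
\mathbf P\{\|R\|_F\ge b\}\le e^{-M(1+\epsilon)^2/2}\le e^{-M/2}e^{-M\epsilon}\le q^2/2.
$$

For $M=1$ the block $R$ is empty, and this probability is zero.

Finally, (8) gives $\mathbf P\{\|\boldsymbol r\|_2\ge\sqrt w+\tau\}\le e^{-\tau^2/2}$.

By the independence of $d$ and $R$,

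$$
\mathbf P\big\{\max\{d,\|R\|_F\}<b\big\}\ge(1-q^2)(1-q^2/2)\ge1-q,
$$

where the last step uses $(1+q)(1-q^2/2)=1+q-(q^2+q^3)/2\ge1$. A union bound in (10) now shows that $\|Z^t\|<b+\sqrt w+\tau$ with probability at least $1-q-e^{-\tau^2/2}=1-p$. $\blacksquare$

**Proof of Theorems 1 and 2.** Note that $\ell=\nu(b+\sqrt w+\tau)+\gamma\sqrt w\|H\|$. By (4) and Lemma 2, for each $t\le t_a$,

$$
\Big|\sigma_1(\Delta^t)-\theta^t\sqrt w\|\boldsymbol a\|_2\Big|<\ell
$$

with probability at least $1-p$. For $t<t_a$ this says that $\sigma_1(\Delta^t)<\ell$. For $t=t_a$ it implies that $\sigma_1(\Delta^{t_a})>u$. $\blacksquare$

**Proof of Theorem 3.** Multiplied by $\sqrt w$, condition (5) reads $\sqrt w\|\boldsymbol a\|_2>2\ell$, that is, $u>\ell$. By Theorems 1 and 2, each of the $k+1$ required inequalities fails with probability at most $p$. All of them therefore hold with probability at least $1-(k+1)p$. The case $k=1$ is (6). $\blacksquare$
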